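# Aging at the edge of chaos in neural networks with non-reciprocal interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a noiseless nonlinear neural network with couplings from the real elliptic ensemble, for any symmetry parameter $-1<\eta<1$. The gain is tuned to the instability threshold of the silent state, the limit $N\to\infty$ is taken first, and the network starts from a small random perturbation of that state. For smooth activation functions $\phi$ with $0\le\phi'\le2$ that obey an explicit saturation condition, we prove that the activity decays like $1/t$ and that the network ages in one of two ways.

If $\phi''(0)=0$, the normalized correlation is asymptotically that of the non-reciprocal spherical model, and it vanishes on lags much larger than $\sqrt{t_w}$, where $t_w$ is the waiting time. If $\phi''(0)\ne0$, the nonlinearity restores slow relaxation: the correlation has a plateau of height at least $1/2$ and then decays like $(t_w/t)^{1/2}$, even for fully asymmetric couplings. Under a stronger saturation condition, the limiting plateau heights bracket the marginal value $1/\sqrt2$. The full scaling function is obtained only conditionally on the convergence of the rescaled activity.

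## 1. Introduction

A system ages when the time it needs to forget its state grows with the time $t_w$ since its preparation. For symmetric random interactions this is well understood. The correlation of the spherical spin glass depends on $t_w/t$ and decays like $(t_w/t)^{3/4}$ [2, 3]. In the $p$-spin model, the decay starts from a plateau fixed by marginal stability [4].

Random non-reciprocity is generally found to interrupt this behaviour [5, 6, 7]. The known exceptions use additional structure. Two glasses with symmetric internal couplings keep aging when coupled antisymmetrically [8, 9], and asymmetric population models age by approaching absorbing boundaries [10]. For the standard random neural network [11], work near the transition to chaos has concentrated on stationary states [12]. Simulations show aging for symmetric couplings, but are inconclusive for partial symmetry [13].

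Stariolo and Metz [1] solved the spherical model with elliptic couplings at zero temperature. They found that time-translation invariance is broken for every $|\eta|<1$, but that the power-law decay is replaced by an exponential one. Their model is linear apart from its constraint, as are the critical systems of [14, 15]. They left open whether nonlinear systems with asymmetric interactions, in particular neural networks, can age.

We answer this question for the network of [11, 13] at its critical gain, with small initial data and under hypotheses (H1) and (H2) below. For every $|\eta|<1$, the answer is governed by the curvature of the activation function.

- If $\phi''(0)=0$, the network ages exactly like the spherical model, on lags of order $\sqrt{t_w}$ (Theorem 1).
- If $\phi''(0)\neq0$, however small, it ages on lags of order $t_w$. The correlation is bounded above and below by multiples of $(t_w/t)^{1/2}$, and we find the exact ratio between its tail and the activity (Theorem 2).
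- In the second case the relaxation has two steps. Every limiting plateau lies in $[1/2,1)$, and for weak curvature the limiting plateaus bracket $1/\sqrt2$ (Theorem 3).

We know of no earlier derivation of the second regime, rigorous or heuristic. As in the aging of critical ferromagnets [16], the amplitude decays, and the statements concern the normalized correlation. We do not prove that the aging function is the same along all sequences of waiting times.

Section 2 defines the model. Section 3 reduces its dynamics to a linear transport with a quadratic source. Section 4 states and proves the theorems, and section 5 discusses them. The Appendix derives the thermodynamic limit.

## 2. The neural network with non-reciprocal interactions

The variables $S_1,\dots,S_N$ obey

$$\frac{dS_i}{dt}=-S_i+g\sum_{j=1}^NJ_{ij}\,\phi(S_j),\qquad g=\frac1{1+\eta}.\tag{1}$$

The pairs $(J_{ij},J_{ji})$, $i<j$, are independent and centred Gaussian, with variances $1/N$ and covariance $\eta/N$, where $-1<\eta<1$. The diagonal is zero. The spectrum of $J$ has its right edge at $1+\eta$, so $g$ is the threshold of linear instability. Initially $S_i(0)=\delta\chi_i$, with $\delta>0$. The $\chi_i$ are independent copies of a variable $\chi$ with mean $0$ and variance $1$, independent of $J$.

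We assume throughout:

**(H1)** $\phi\in C^4$ has bounded derivatives of orders one to four, $0\le\phi'\le2$, and
$$\phi(x)=x+\gamma x^2-\beta x^3+O(x^4).$$

**(H2)** The saturation condition $\alpha>3\nu$ holds, where
$$\alpha=6\beta-12\eta\gamma^2,\qquad \nu=(1-\eta^2)\gamma^2 .$$

An example is $\phi(x)=\tanh x/(1+u\tanh x)$, a hyperbolic tangent measured from a shifted working point. It has $\gamma=-u$ and $\beta=\frac13-u^2$. For $|u|\le0.3$ it satisfies (H1), (H2) and even $\alpha>11\nu$, for every $\eta$.

The activity and the normalized correlation are

$$q(t)=\lim_{N\to\infty}\frac1N\sum_iS_i(t)^2,\qquad C(t,t')=\lim_{N\to\infty}\frac{\sum_iS_i(t)S_i(t')}{N\sqrt{q(t)q(t')}}.$$

We set $v=(1-\eta)/(1+\eta)$. The positive constants $c,K$, and those implied by $\lesssim$ and $\asymp$, depend only on $\eta$ and $\phi$ unless stated otherwise. "Small $\delta$" means below a threshold that depends on $\eta$, $\phi$ and the law of $\chi$.

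## 3. Reduction of the model dynamics

### 3.1. The thermodynamic limit

Let $H_{-1}=\{0\}$ and $H_0=L^2(\sigma(\chi))$. Given $H_n$, attach a new independent standard Gaussian variable $We$ to each element $e$ of an orthonormal basis of $H_n\ominus H_{n-1}$. Let $H_{n+1}$ be the $L^2$ space of all variables introduced so far, and let $H$ be the closure of $\bigcup_nH_n$.

Then $W$ extends to a linear isometry of $H$, whose range is a Gaussian space independent of $\chi$. Moreover $WH_n\subset H_{n+1}$ and $W^*H_n\subset H_{n-1}$. Put

$$A=g(W+\eta W^*)-1.$$

This resembles the creation-operator models of free probability [17], except that $\phi$ can act on $H$ pointwise.

**Proposition 1.** *Let $x(t)\in H$ solve*
$$\dot x=-x+(1+A)\phi(x),\qquad x(0)=\delta\chi .\tag{2}$$
*Then $N^{-1}\sum_iS_i(t)S_i(t')\to\langle x(t),x(t')\rangle$ in probability, for all $t,t'$.*

This is a form of the usual dynamical mean-field limit, and it is proved in the Appendix. Equation (2) is globally Lipschitz, so $q(t)=\|x(t)\|^2$ never vanishes.

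Let $P=WW^*$ be the projection on the Gaussian space, $Q=1-P$ and $\mathcal K=QH$. The space $\mathcal K$ contains $1$, $\chi$, and $\xi^2$ for every $\xi\in PH$. Each $u\in H$ has an orthogonal expansion

$$u=\sum_{k\ge0}W^ku_k,\qquad u_k=QW^{*k}u\in\mathcal K .$$

We call $k$ the *level*, and write $|u|_1=\sum_k\|u_k\|$. Viewing $k\mapsto u_k$ as a step function, equal to zero for $k<0$, embeds $H$ in $L^2(\mathbb R;\mathcal K)$.

The $n$th Picard iterate of (2) lies in $H_n$, which has no levels above $n$. Its distance from $x(t)$ is at most $\delta\sum_{j>n}(Kt)^j/j!$. Hence, with a larger $K$,

$$\|x(t)_{n+1}\|+\|\phi(x(t))_{n+1}\|\lesssim\delta e^{Kt-n}.\tag{3}$$

### 3.2. The linear propagator

Since $W$ is an isometry,

$$2\langle u,Au\rangle=-\|(W-1)u\|^2,\qquad\|Au\|\lesssim\|(W-1)u\|.\tag{4}$$

The semigroup $e^{tA}$ moves a vector up the levels at speed $v$ and spreads it diffusively. Let $n_t$ be the Gaussian density on $\mathbb R$ with mean $vt$ and variance $1+t$. For a small $c$, let

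$$b_t(k)=(1+t)^{-1/2}\exp\big(-c|k-vt|/\sqrt{1+t}\big).$$

**Lemma 1.**

*(a) We have $\|e^{tA}u\|\lesssim\min(\|u\|,(1+t)^{-1/4}|u|_1)$. If $|u|_1<\infty$, then*
$$e^{tA}u=n_t\,\mathsf m(u)+o(t^{-1/4}),\qquad \mathsf m(u)=\sum_j(1-\eta^{j+1})u_j .$$

*(b) For $u\in\mathcal K$ we have $e^{tA}(1+A)u=\pi_tu$, where the scalar profile $\pi_t$ satisfies*
$$|\pi_t|+n_t\lesssim b_t,\qquad|\pi_t-(1-\eta)n_t|\lesssim(1+t)^{-1/4}b_t .$$

*(c) There are $\kappa,\vartheta\in(0,1)$ such that, for $j=0,1$,*
$$\|(e^{tA}u)_j\|\lesssim e^{-2\kappa t}\|u\|,\qquad\int_0^\infty\pi_t(j)\,dt=\eta+j,$$
*and the Laplace transform of $\pi_t(0)$ has modulus at most $\vartheta$ on the line $\mathrm{Re}\,z=-\kappa$.*

*(d) For scalar $w$, we have $\|\int_0^Tb_{T-s}w(s)\,ds\|\lesssim\|w\|_{L^2}$. If $w$ is supported in $[2L,4L]$ with $L\ge1$, the bound gains the factor*
$$\ell_L=\min(1,L^{1/2}T^{-1/4}).$$

*Proof.* Define $a_t(k)$ by $\sum_{k\in\mathbb Z}a_t(k)\zeta^k=\exp[tg(\zeta+\eta/\zeta)-t]$. Since $a_t(-k)=\eta^ka_t(k)$ for $k\geq1$, the method of images gives

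$$(e^{tA}u)_k=\sum_{j\ge0}\big[a_t(k-j)-\eta^{j+1}a_t(k+j+2)\big]u_j .$$

In particular $\pi_t(k)=g[a_t(k-1)-\eta^2a_t(k+3)]$ for $k\ge0$.

For $\zeta=e^{\epsilon+i\varphi}$, the real part of $g(\zeta+\eta/\zeta)$ is $(\cosh\epsilon+v\sinh\epsilon)\cos\varphi$. For small $|\epsilon|$, Cauchy's formula therefore gives

$$|a_t(k)|\lesssim(1+t)^{-1/2}e^{-\epsilon(k-vt)+Kt\epsilon^2}.\tag{5}$$

On the unit circle, the generating function differs from $e^{ivt\varphi-t\varphi^2/2}$ by $O(t|\varphi|^3e^{-ct\varphi^2})$. Thus $a_t(k)=n_t(k)+O((1+t)^{-1})$, uniformly in $k$.

Take $\epsilon=\pm2c/\sqrt{1+t}$ in (5). This gives the first bound in (b), and its geometric mean with the uniform estimate gives the second. The same estimates and (4) give (a), whose last assertion follows by approximating $u$ with finitely many levels.

A fixed small $\epsilon<0$ in (5) gives the decay in (c). For $\mathrm{Re}\,z>0$, the equation $1+z=g(1/\zeta+\eta\zeta)$ has no root on the unit circle. It therefore has exactly one root $\zeta$ inside, as it does for large $z$. Solving the resolvent recursion gives

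$$\hat\pi(0)=\eta\zeta^2,\qquad\hat\pi(1)=\zeta(1+\eta\zeta^2).$$

As $z\downarrow0$ we have $\zeta\to1$, which gives the two integrals. Also $|\hat\pi(0)|\le|\eta|$ on the imaginary axis. Since $\pi_t(0)$ decays exponentially, decreasing $\kappa$ completes (c).

The integrals of $b_t(k)$ over $t$ and over $k$ are uniformly bounded, so Schur's test gives the first part of (d). For $L\le T/8$, the second part follows from $\|b_t\|\lesssim t^{-1/4}$ and Cauchy–Schwarz. For $L>T/8$ we have $\ell_L\gtrsim1$. ∎

By (a), $\|e^{tA}\chi\|^2\asymp(1+t)^{-1/2}$, which is the decay found in [14, 15]. After normalization and a rescaling of time, $e^{tA}\chi$ is the trajectory of the spherical model [1].

### 3.3. Decay of the activity

We change time by $d\tilde t=dt/(1+\alpha q/2)$ and drop the tilde. We will show that $q\to0$, so the two clocks have asymptotically equal rates and the theorems are unaffected. Equation (2) becomes

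$$x'=-\tfrac\alpha2qx+Ax+(1+A)r,\qquad r=(1+\tfrac\alpha2q)\phi(x)-x.\tag{6}$$

Write

$$\rho=\sqrt q,\qquad\xi=Px,\qquad f=\gamma\xi^2,\qquad y=Qx-\eta f.$$

**Lemma 2.** *If $\rho\le1$, then*
$$\|r-f\|\le(1+\alpha q)\|y\|+K\rho^3,\qquad\|Pr\|\lesssim\rho^4+\rho\|y\|+\|y\|^{7/4}.$$

*Proof.* Put $\bar x=\xi+\eta f$ and $\bar r=(1+\frac\alpha2q)\phi(\bar x)-\bar x$. Because $\xi$ is Gaussian, Taylor's formula gives, in $H$,

$$\bar r=f-\tfrac\alpha6(\xi^3-3q\xi)+O(\rho^4).$$

We have $P\xi^3=3\|\xi\|^2\xi$, $q-\|\xi\|^2=\|Qx\|^2$ and $\|y\|\lesssim\rho$. Hence $\|P\bar r\|\lesssim\rho^4+\rho\|y\|$.

Next, $r-\bar r=[(1+\frac\alpha2q)\Theta-1]y$, where $\Theta\in[0,2]$ is the average of $\phi'$ between $\bar x$ and $x$. This proves the first bound.

For the second, note that $|\Theta-1|\lesssim|\bar x|+|y|^{3/4}$. Any unit vector $Z\in PH$ is Gaussian, so Hölder's inequality gives

$$\mathbb E|Z\bar xy|\lesssim\rho\|y\|,\qquad\mathbb E|Z||y|^{7/4}\lesssim\|y\|^{7/4}.$$

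Taking the supremum over $Z$ finishes the proof. ∎

Set $d=\|(W-1)x\|$ and $D^2=d^2+q^2$. Define a fading-memory norm and an error scale by

$$[u]^2(t)=\int_0^te^{-2\kappa(t-s)}\|u(s)\|^2ds,\qquad\omega^2=\delta^2e^{-2\kappa t}+[\rho D]^2 .$$

**Lemma 3.** *For small $\delta$ we have $\|y\|\lesssim\omega$ and*
$$q'\le-(\alpha-3\nu)q^2+K(q\omega+\omega^2+\rho^5).\tag{7}$$
*For a suitable $K_1$, the function $\mathcal E=q+K_1\omega^2$ decreases, and $\mathcal E(t)\lesssim\min(\delta^2,1/t)$. Moreover*
$$\sup_{t\ge2L}\omega^2+\int_{2L}^\infty\omega^2dt\lesssim\big(\mathcal E(L)+\delta e^{-\kappa L}\big)^2 .\tag{8}$$

*Proof.* We work on an initial interval where $q\le q_0$, for a small constant $q_0$. Gaussianity, (4) and Lemma 2 give

$$\|f'\|\lesssim\rho\|x'\|\lesssim\rho(D+\|y\|).$$

Apply Duhamel's formula to (6) at the levels $j=0,1$, and integrate the term $\pi(j)*f$ by parts. Lemmas 1(c) and 2 give

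$$x_j-(\eta+j)f=\pi(j)*(Qr-f)+O\Big(\delta e^{-2\kappa t}+e^{-2\kappa\cdot}*(\rho D+\rho^{3/4}\|y\|)\Big),\tag{9}$$

where $*$ is convolution in time.

For $j=0$ the left side is $y$, and we use a small-gain argument. Plancherel's theorem and Young's inequality yield

$$[y]\le\big(\vartheta(1+\alpha q_0)+Kq_0^{3/8}\big)[y]+K\omega .$$

Thus $[y]\lesssim\omega$ when $q_0$ is small. Inserting this in (9) and using Cauchy–Schwarz,

$$\|x_j-(\eta+j)f\|\lesssim\omega,\qquad j=0,1.\tag{10}$$

By (4) and (6),

$$q'=-d^2-\alpha q^2+2g\langle x_1,Qr\rangle+O(\rho\|Pr\|).$$

By (10) and Lemma 2, the last two terms add up to $2\|f\|^2+O(q\omega+\omega^2+\rho^5)$. Here we used $\rho\omega^{7/4}\le\rho^8+\omega^2$. Furthermore

$$d^2\ge\|x_0\|^2+\|x_1-x_0\|^2\ge(1+\eta^2)\|f\|^2-Kq\omega,\qquad\|f\|^2\le3\gamma^2q^2.$$

Hence, for $0\le\epsilon\le1$,

$$q'\le-\epsilon d^2-(\alpha-3\nu-K\epsilon)q^2+K(q\omega+\omega^2+\rho^5).$$

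The choice $\epsilon=0$ gives (7). By (H2), a small $\epsilon>0$ gives $q'\le-2cD^2+K\omega^2$.

Now $(\omega^2)'=-2\kappa\omega^2+qD^2$. Taking $K_1$ large and then $q_0$ small, we obtain

$$\mathcal E'\le-c(D^2+\omega^2).$$

So $q\le(1+K_1)\delta^2<q_0$ persists for all time. Since $D^2+\omega^2\gtrsim\mathcal E^2$, we also get $\mathcal E\lesssim1/t$. Finally $\int_L^\infty qD^2\lesssim\mathcal E(L)^2$, and integrating the equation for $\omega^2$ from time $L$ gives (8). ∎

### 3.4. Transport with a quadratic source

We remove the damping by setting

$$h(t)=\exp\Big(-\frac\alpha2\int_0^tq\Big),\qquad z=x/h,\qquad U=\|z\|^2 .$$

Then

$$\psi:=h^{-2}=1+\alpha\int_0^tU,\qquad q=U/\psi .\tag{11}$$

By Lemma 3, $h(2t)\asymp h(t)$ and $1/h(t)\lesssim(1+t)^K$. From now on $L$ and $L_0$ denote powers of two, and

$$M_L=\ell_LL^{1/2}\,\mathcal E(L)/h(L).$$

**Proposition 2.** *For small $\delta$, every $L_0\ge1$ and every $T\ge4L_0$,*
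$$z(T)=e^{(T-2L_0)A}z(2L_0)+(1-\eta)\gamma\int_{2L_0}^Tn_{T-s}\frac{\xi(s)^2}{h(s)}\,ds+\mathcal R,\tag{12}$$
*where*
$$\|\mathcal R\|\lesssim\sum_{L_0\le L\le T}\big(L^{-1/2}+|\gamma|L^{-1/4}\big)M_L+\frac{\delta}{L_0T^{1/4}}.\tag{13}$$
*For fixed $L_0$ and $\delta\to0$, the first term in (12) equals $\delta e^{TA}\chi+o(\delta)T^{-1/4}$, uniformly in $T$.*

*Proof.* We have $z'=Az+(1+A)r/h$. Split Duhamel's integral into the windows $I=[2L,4L]\cap[0,T]$, and write $r=f+(Qr-f)+Pr$.

Put $\hat{\mathcal E}=\mathcal E(L)+\delta e^{-\kappa L}$, which is $O(1/L)$. Lemmas 2 and 3 give

$$\|Qr-f\|_{L^2(I)}\lesssim\hat{\mathcal E},\qquad\|Pr\|_{L^1(I)}\lesssim\hat{\mathcal E}.$$

By Lemma 1(b,d), the term $Qr-f$ contributes $O(\ell_L\hat{\mathcal E}/h(L))$.

By (3) and Cauchy–Schwarz, $|Pr(s)|_1\lesssim\sqrt L\,\|Pr(s)\|+\delta e^{-s}$ on $I$. Lemma 1(a) then gives the same bound for the contribution of $Pr$.

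In the contribution of $f$, replace $\pi$ by $(1-\eta)n$. Since $\int_I(1+T-s)^{-1/2}ds\lesssim\sqrt L$, this costs $O(|\gamma|L^{-1/4}M_L)$. Summing over the windows gives (13).

As $\delta\to0$, dominated convergence and Gronwall's lemma show that $z(t)/\delta\to e^{tA}\chi$, uniformly on bounded intervals. By (3), the convergence also holds in $|\cdot|_1$. Lemma 1(a) gives the last assertion. ∎

## 4. Results

The integral in (12) is present only when $\gamma\neq0$, so we treat the two cases in turn.

### 4.1. Regime $\gamma=0$

**Theorem 1.** *Assume (H1), (H2), $\gamma=0$ and $\delta$ small. Then $tq(t)\to1/(2\alpha)$, and*
$$\lim_{t_w\to\infty}\ \sup_{\tau\ge0}\left|C(t_w+\tau,t_w)-\exp\Big(-\frac{v^2\tau^2}{4t_w}\Big)\right|=0 .$$

For $\phi=\tanh$ this gives $q(t)\sim1/(4t)$, whatever the value of $\eta$.

*Proof.* Choose $K_2$ with $\|e^{tA}\chi\|\le\frac12K_2(1+t)^{-1/4}$. Suppose that $\|z(t)\|\le K_2\delta(1+t)^{-1/4}$ on $[0,T]$.

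Since $q\le U$ and $D\lesssim\rho$, we have $\mathcal E(L)\lesssim\min(\delta^2L^{-1/2},L^{-1})$ for $L\le T$. By (11), $1/h(L)\lesssim1+\delta L^{1/4}$. Therefore

$$L^{-1/2}M_L\lesssim\delta T^{-1/4}\min(\delta,L^{-1/4}).\tag{14}$$

The sum of these terms is $O(\delta^2\log(1/\delta)\,T^{-1/4})$.

Take $L_0$ large and then $\delta$ small. Proposition 2 shows that $\|z(T)-\delta e^{TA}\chi\|$ is an arbitrarily small multiple of $\delta T^{-1/4}$. By continuity, the assumed bound holds for all time, and $\|z(T)\|\gtrsim\delta(1+T)^{-1/4}$.

Now fix $\delta$ and apply Proposition 2 again, with arbitrarily large $L_0$. By (14) and Lemma 1(a),

$$\limsup_{T\to\infty}T^{1/4}\big\|z(T)-n_T\,\mathsf m(z(2L_0))\big\|\lesssim L_0^{-1/4}.$$

The vectors $\mathsf m(z(2L_0))$ thus form a Cauchy sequence. Their limit $F$ is nonzero, and $z(T)=n_TF+o(T^{-1/4})$.

Consequently $U(t)$ is asymptotic to a positive multiple of $t^{-1/2}$, and (11) gives the limit of $tq(t)$. The overlap of two Gaussian profiles gives, uniformly in $t\ge t_w$,

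$$C(t,t_w)=\Big(\frac{2\sqrt{tt_w}}{t+t_w}\Big)^{1/2}\exp\Big(-\frac{v^2(t-t_w)^2}{2(t+t_w)}\Big)+o(1).$$

This implies the stated limit. ∎

By Lemma 1(a), the spherical model has the same limit.

### 4.2. Regime $\gamma\neq0$

**Theorem 2.** *Assume (H1), (H2), $\gamma\ne0$ and $\delta$ small. There are constants $0<c_1<c_2$, independent of time, such that the following hold.*

*(i) For $t\ge1$, we have $c_1\le tq(t)\le c_2$.*

*(ii) As $t_w\to\infty$, uniformly in $t\ge t_w$,*
$$c_1\sqrt{t_w/t}-o(1)\le C(t,t_w)\le c_2\sqrt{t_w/t}+o(1).$$

*(iii) The tail satisfies*
$$\lim_{\theta\to\infty}\limsup_{t_w\to\infty}\left|C(\theta t_w,t_w)\sqrt{\frac{q(t_w)}{q(\theta t_w)}}-\frac{2\nu}\alpha\right|=0 .$$

*(iv) Every sequence $t_w\to\infty$ has a subsequence along which $C(\theta t_w,t_w)$ converges, locally uniformly in $\theta>1$, to a continuous function $\mathcal C(\theta)$.*

*Proof.* **Step 1: a lower bound on $U$.** Let $M^2=\sum_{L_0\le L\le T}M_L^2$. By (13),

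$$\|\mathcal R\|\lesssim L_0^{-1/4}(M+\delta T^{-1/4}).$$

Project (12), level by level, on the orthonormal vectors $\chi$ and $1$ of $\mathcal K$.

Along $\chi$ the integral vanishes, since $\mathbb E[\chi\xi^2]=0$, and the first term has norm $\gtrsim\delta T^{-1/4}$.

Along $1$ the first term is $o(\delta)T^{-1/4}$, and in the integral $\xi^2$ becomes

$$\|\xi\|^2=\mathcal E+O(\omega^2+q^2).$$

By (8) and Lemma 1(d), the contribution of the error obeys (13). The remaining integrand $n_{T-s}\mathcal E/h$ is positive, so the squared norm of its integral is at least the sum of the squared norms over disjoint windows.

The window $[L/2,L]$ puts mass $\gtrsim L\mathcal E(L)/h(L)$ on an interval of length $O(L+\sqrt T)$. Its squared norm is thus $\gtrsim M_L^2$. This covers $L\ge4L_0$. The two remaining $M_L$ are $O(\delta^2T^{-1/4})$ for fixed $L_0$.

Adding the two projections, with $L_0$ large and then $\delta$ small, we find

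$$U(T)\gtrsim M^2+\delta^2T^{-1/2}.\tag{15}$$

From here on $L_0$ and $\delta$ are fixed, and constants may depend on them and on the initial law.

**Step 2: the activity.** Since $\mathcal E$ decreases, (15) implies, for large $s$,

$$U(T)\gtrsim sq(s)U(s),\qquad s\le T\le s^2/4.\tag{16}$$

Call $s$ *good* if $\alpha sq(s)\ge1/4$. We have $\psi'/\psi=\alpha q$, and $\psi(t)\gtrsim\sqrt t$ by (15). So there are arbitrarily large good times.

If $s$ is good and large, (16) gives $U(T)\gtrsim\psi(s)/s$. Hence $\psi(Rs)\gtrsim R\psi(s)$ for $2\le R\le s/4$. If $[2s,Rs]$ contained no good time, we would have $\psi(Rs)\lesssim R^{1/4}\psi(s)$. For a large fixed $R$, this interval therefore contains a good time.

Monotonicity now gives $\mathcal E(t)\gtrsim1/t$. Since $\omega^2=O(t^{-2})$ by (8), assertion (i) follows.

By (11), $U(t)\asymp U(s)$ for $s\le t\le2s$. By (15), $U(T)\gtrsim\sum_{\sqrt T\le L\le T}U(L)$. Together with (16), this gives $U(2^js)\gtrsim jU(s)$ for each $j$ and all sufficiently large $s$. Fixing a large $j$ and iterating, we obtain $\mu>0$ with

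$$U(s)\lesssim(s/t)^\mu U(t),\qquad1\le s\le t.\tag{17}$$

**Step 3: a closed equation.** By (i) and (17), $M_L\lesssim(L/T)^{\mu/2}\sqrt{U(T)}$ and $U\to\infty$. Thus (12) becomes

$$z(T)=(1-\eta)\gamma\int_0^Tn_{T-s}\frac{\xi(s)^2}{h(s)}\,ds+o\big(\sqrt{U(T)}\big).\tag{18}$$

We have $\|Qx\|=o(\rho)$, so Wick's formula gives, for large $s,s'$,

$$\langle\xi(s)^2,\xi(s')^2\rangle=q(s)q(s')\big[1+2C(s,s')^2+o(1)\big].$$

Give the pair $(t,t')$ the coordinates $\sigma=(t+t')/2$ and $X=v(t-t')$, and give $(s,s')$ the coordinates $\sigma',X'$. Let $G_\sigma(X)=(4\pi\sigma)^{-1/2}e^{-X^2/4\sigma}$ and $\Lambda=\sqrt{\nu qU}$. Take inner products in (18) and use $(1-\eta)^2\gamma^2=v\nu$. As $t,t'\to\infty$,

$$C(t,t')=\iint G_{1+\sigma-\sigma'}(X-X')\frac{\Lambda(s)\Lambda(s')}{\sqrt{U(t)U(t')}}\big[1+2C(s,s')^2\big]\,d\sigma'dX'+o(1).\tag{19}$$

The integral is over $0\le s\le t$ and $0\le s'\le t'$. By Lemma 1(d) and (17), the part with $s\le\epsilon t$ or $s'\le\epsilon t'$ is $O(\epsilon^{\mu/2})$. This permits us to discard early times in the limits below. Note also that (19) gives $\liminf C\ge0$.

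**Step 4: scaling limits.** Multiply (19) by $\sqrt{U(t)U(t')}/U(T)$ and use the variables $(\sigma/T,X/\sqrt T)$. Up to the early times and an error $o(1)$, the right side is the heat potential of a bounded function. It is therefore asymptotically equicontinuous on compact subsets of $(0,\infty)\times\mathbb R$.

Every sequence $T\to\infty$ thus has a subsequence along which, locally uniformly,

$$\frac{U(Ts)}{U(T)}\to\mathsf U(s),\qquad Tq(Ts)\to\mathsf q(s)=\frac{\mathsf U(s)}{\alpha\int_0^s\mathsf U},$$

and along which $C$ converges in these variables to a continuous function $\Gamma(s,X)$ with values in $[0,1]$. We call this a *scaling limit*. The functions $\log\mathsf U$ and $\log\mathsf q$ have a modulus of continuity in $\log s$ that is common to all scaling limits. With $\mathsf L=\sqrt{\nu\mathsf q\mathsf U}$,

$$\mathsf U(s)\Gamma(s,\cdot)=\int_0^s\mathsf L(u)^2\,G_{s-u}*\big[1+2\Gamma(u,\cdot)^2\big]du,\qquad\Gamma(s,0)=1,\tag{20}$$

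where $*$ is now convolution in $X$.

Next consider lags of order $T$. For $t=t'+\tau\ge t'>0$, define

$$(\mathcal TF)(t,t')=\int_0^{t'}\frac{\mathsf L(u+\tau)\mathsf L(u)}{\sqrt{\mathsf U(t)\mathsf U(t')}}\big[1+2F(u+\tau,u)^2\big]du.\tag{21}$$

Let $\overline C(t,t')$ and $\underline C(t,t')$ be the upper and lower limits of $C(Ts,Ts')$ along the subsequence, as $(s,s')\to(t,t')$. On the scale $T$, the kernel in (19) concentrates on the segment of constant lag. Fatou's lemma gives

$$\overline C\le\mathcal T\overline C,\qquad\underline C\ge\mathcal T\underline C.\tag{22}$$

Fix $\tau>0$. Then $\sqrt{\mathsf U(t)\mathsf U(t')}\,(\overline C-\underline C)$ obeys a homogeneous Gronwall inequality in $t'$. Its coefficient $4\nu\sqrt{\mathsf q(u)\mathsf q(u+\tau)}$ is integrable at $u=0$. Hence $\overline C=\underline C=:\mathsf C$ for $t>t'$. The same inequality shows that $\mathsf C=\lim_j\mathcal T^j0$ there. This proves (iv), with $\mathcal C(\theta)=\mathsf C(\theta,1)$.

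**Step 5: the power law.** We have $\mathsf L(u)\asymp\sqrt{\mathsf U(u)/u}$, and the bracket in (21) lies between $1$ and $3$. The range $1/2\le u\le1$ gives $\mathcal C(\theta)\gtrsim\theta^{-1/2}$. For $\theta\ge2$, (17) gives the reverse bound, and for $\theta<2$ it is trivial.

By compactness and (22), this proves (ii) for bounded $t/t_w$. It remains to show that $C\to0$ when $t/t_w\to\infty$. By (3), the vector $z(t_w)$ is carried by $O(t_w)$ levels, up to an error $o(1)$. On each of them, the integral (18) at time $t$ has norm $O(\sqrt{U(t)/t})$. This completes (ii).

As $\theta\to\infty$, the bracket in (21) tends to $1$, and $\mathsf L(u+\theta-1)/\mathsf L(\theta)\to1$, uniformly over $u\le1$ and over scaling limits. The formula for $\mathsf q$ gives

$$\int_0^1\mathsf L=\frac{2\sqrt\nu}\alpha\sqrt{\mathsf U(1)/\mathsf q(1)}.$$

Hence $\mathcal C(\theta)\sim\frac{2\nu}\alpha\sqrt{\mathsf q(\theta)/\mathsf q(1)}$, which is (iii). ∎

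### 4.3. The plateau

Call $\mathcal C(1^+)=\lim_{\theta\downarrow1}\mathcal C(\theta)$ the *plateau* of a limit in Theorem 2(iv). Let $\mathcal P$ be the set of all such plateaus.

**Theorem 3.** *Under the hypotheses of Theorem 2, the following hold.*

*(i) Every limit $\mathcal C$ has a plateau, and $\mathcal P\subset[1/2,1)$. Moreover $\liminf C(t_w+\tau,t_w)\ge1/2$ whenever $t_w\to\infty$ and $\tau=o(t_w)$.*

*(ii) We have $\inf\mathcal P\le1/\sqrt2$.*

*(iii) If $\alpha>11\nu$, then $\sup\mathcal P\ge1/\sqrt2$.*

*Proof of (i) and (ii).* Fix a scaling limit. On the diagonal $t=t'$, the map $\mathcal T$ acts on functions of one variable. Put $F_j=\mathcal T^j0$ and $p_j(s)=F_j(s,s)$.

Induction in (20) gives $p_j(s)\le\Gamma(s,X)\le1$. So $p_j$ increases to the minimal nonnegative solution $p$ of $p=\mathcal Tp$.

Use Cauchy–Schwarz in (21), together with $(1+2ab)^2\le(1+2a^2)(1+2b^2)$. By induction, $F_j(t,t')^2\le p_j(t)p_j(t')$. Hence

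$$F_j(t,t')\le\mathsf C(t,t')\le\sqrt{p(t)p(t')}.\tag{23}$$

The function $p$ is continuous, and each $F_j$ is continuous up to the diagonal. The plateau therefore exists and equals $p(1)$. Rescaling the sequence shows that every value $p(s)$ belongs to $\mathcal P$.

At $X=0$, equation (20) gives $\mathcal T0\ge1/3$ on the diagonal. Thus $m=\inf p$ satisfies $m\ge(1+2m^2)/3$, and so $m\ge1/2$. By (22), $\underline C(s,s)\ge p(s)$, which proves the statement about $\tau=o(t_w)$.

The number $1/\sqrt2$ enters through the identity

$$\lambda(1+2p^2)-(1+2\lambda^2p^2)=(\lambda-1)(1-2\lambda p^2).\tag{24}$$

Suppose $p\ge m>1/\sqrt2$ on some interval $(0,s]$. With $\lambda=1/(2m^2)<1$, identity (24) gives $\mathcal T(\lambda p)\le\lambda p$ there. Then $p_j\le\lambda p$ for all $j$, which is impossible. Thus $\inf_{(0,s]}p\le1/\sqrt2$ for every $s$, proving (ii).

Finally, suppose $p(s)=1$. Subtracting $p=\mathcal Tp$ from (20) at $(s,0)$ forces $\Gamma(u,\cdot)\equiv p(u)$ for all $u<s$. Then $p\equiv1$ on $(0,s]$, which was just excluded.

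*Proof of (iii).* Suppose that $m=\sup\mathcal P<1/\sqrt2$. We will show that the plateau would then attract the correlation at all lags, contradicting $C(t,t)=1$.

Choose $\lambda>1$ with $2\lambda m^2<1$ and $\lambda m<1$. Put $\epsilon=(\lambda-1)(1-2\lambda m^2)/3$. By (24), every scaling limit satisfies

$$\mathcal T(\lambda p)\le\lambda p-\epsilon .$$

Induction also gives $p_j\ge(1-\varsigma^j)p$, where $\varsigma=4m^2/(1+2m^2)<1$. We can therefore fix $j$ so that, in every scaling limit, $\mathsf B=\lambda p_j$ satisfies

$$\mathcal T\mathsf B\le\mathsf B-\epsilon/2,\qquad p+\epsilon/2\le\mathsf B\le\lambda m .\tag{25}$$

Define $B(t)$ by the same $j$ iterations, followed by multiplication by $\lambda$, using the actual $q,U$ in place of $\mathsf q,\mathsf U$. Along any sequence defining a scaling limit, $B(Ts)\to\mathsf B(s)$ locally uniformly. Define the excess

$$E(\sigma,X)=U(\sigma)\Big(C(t,t')-\sqrt{B(t)B(t')}\Big)_+$$

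for $1/2\le t/t'\le2$, and set $E=0$ otherwise. We claim that, for all large $\sigma$,

$$E(\sigma,\cdot)\le4\nu\int_0^\sigma q(\sigma')\,G_{1+\sigma-\sigma'}*E(\sigma',\cdot)\,d\sigma'.\tag{26}$$

If not, take a sequence of violations $(\sigma,X)$ with $\sigma\to\infty$, and pass to a scaling limit with $T=\sigma$. Since $E>0$ at these points, (23) and (25) force $X=o(\sigma)$.

After discarding early times in (19), only lags $X'=o(\sigma)$ contribute. There we may replace $\Lambda(s)\Lambda(s')$ by $\nu q(\sigma')U(\sigma')$, and

$$C(s,s')^2\le B(s)B(s')+2E(\sigma',X')/U(\sigma')+o(1).$$

So $U(\sigma)C(t,t')$ is at most $U(\sigma)(\mathcal T\mathsf B(1)+o(1))$ plus the right side of (26). By (25), this contradicts the violation and proves the claim.

We finish with an $L^1$ estimate of the kind used by Fujita [18]. Divide (7) by $q^2$ and integrate, using (8) and Theorem 2(i). This gives

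$$1/q(t)\ge(\alpha-3\nu)t-O(\sqrt t).$$

Since $\alpha>11\nu$, we can choose $a$ with $4\nu/(\alpha-3\nu)<a<1/2$. Integrating (26) over $X$ and applying Gronwall's lemma gives $\int E(\sigma,X)\,dX\lesssim(1+\sigma)^a$. Inserting this in (26),

$$E(\sigma,0)\lesssim\int_0^\sigma(1+\sigma-\sigma')^{-1/2}(1+\sigma')^{a-1}d\sigma'\longrightarrow0 .$$

But $E(\sigma,0)=U(\sigma)(1-B(\sigma))_+\to\infty$, because $\limsup B\le\lambda m<1$. This is the desired contradiction. ∎

The remaining freedom is fixed by a single one-time quantity.

**Corollary (conditional).** *Assume the hypotheses of Theorem 3(iii), and suppose that $tq(t)$ converges. Then*
$$tq(t)\to\frac1{\alpha-2\sqrt2\,\nu},\qquad C(\theta t_w,t_w)\to\Phi\big(2\,\mathrm{artanh}\,\theta^{-1/2}\big)\quad(\theta>1).$$
*Here $\Phi$ is the solution, regular at $w=0$, of*
$$\Phi'(w)=\frac{\nu}{\alpha-2\sqrt2\,\nu}\Big(1+2\Phi^2-2\sqrt2\,\Phi\coth w\Big),\qquad\Phi(0)=0 .$$
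*The plateau is $\Phi(\infty)=1/\sqrt2$.*

*Proof.* Write $a=\nu\lim tq(t)$. Every scaling limit has $\nu\mathsf q=a/s$ and $\mathsf U=s^\mu$, where $\mu=\alpha a/\nu-1$. So $p$ is a constant and $\mathcal P=\{p\}$. Theorem 3 gives $p=1/\sqrt2$.

The equation $p=\mathcal Tp$ reads $\mu p=a(1+2p^2)$. Thus $\mu=2\sqrt2\,a$, which determines $a$. Substituting $t'=\tau\sinh^2(w/2)$ in (21) gives the differential equation. ∎

## 5. Summary and discussion

At its critical gain, under (H1) and (H2) and from small random initial data, the network ages for every $|\eta|<1$. Without a quadratic term in $\phi$, the spherical model of [1] gives its normalized correlation exactly at long times. With one, the correlation acquires a plateau and a power-law decay in $t_w/t$.

The mechanism does not involve an energy landscape. Non-reciprocal couplings carry the state through a succession of orthogonal directions at speed $v$. In the linear model, the state is a packet of width $\sqrt t$ and forgets itself after a lag of that order. A quadratic nonlinearity has the nonzero mean $\gamma q(t)$, so it feeds the same vector into the first direction at all times. The state then spreads over order $t$ directions and overlaps with its distant past.

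The value $1/\sqrt2$ is the double root of $\mu p=a(1+2p^2)$. It is therefore singled out by marginal stability, as is the plateau in [4].

We have not proved that $tq(t)$ converges when $\gamma\ne0$. Our estimates leave room for bounded oscillations in $\log t$, and we conjecture that these are absent. We have also not treated large initial amplitudes, or the way aging ends at finite $N$ and away from the critical gain.

## Appendix. The thermodynamic limit

We prove Proposition 1 by Gaussian conditioning, following the method of Bolthausen [19].

Add to $J$ independent diagonal Gaussian entries of variance $(1+\eta)/N$. This changes $J$ by $o(1)$ in operator norm and makes its law invariant under orthogonal conjugation. Also $\|J\|\le3$ with probability tending to one.

Equip $\mathbb R^N$ with the inner product $N^{-1}u\cdot u'$. Equations (1) and (2) are then Lipschitz, uniformly in $N$, so it suffices to compare their Euler schemes over finitely many steps. We say that a family of vectors converges to a family in $H$ if its empirical law converges in probability, in the quadratic Wasserstein distance. This convergence is preserved by Lipschitz maps of the coordinates.

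Put $\mathsf J=W+\eta W^*$. Suppose that $J$ has so far been applied to orthonormal vectors $u_1,\dots,u_l$, each determined by $S(0)$ and the preceding products. Suppose also that

$$(S(0),u_i,Ju_i)_{i\le l}\to(x(0),e_i,\mathsf Je_i)_{i\le l},$$

where $e_i$ is a function of $\chi,We_1,\dots,We_{i-1}$.

If the next vector to be multiplied has its limit in the span of the $e_i$, its image is the corresponding combination of the $Ju_i$, up to a vanishing error. Otherwise, Gram–Schmidt gives $u_{l+1}\to e_{l+1}$. Conditioning in an orthonormal basis that extends the $u_i$,

$$Ju_{l+1}=Z+\eta\sum_{i\le l}\langle u_{l+1},Ju_i\rangle u_i+o(1),$$

where $Z$ is a standard Gaussian vector independent of the past.

In $H$, the variable $We_{l+1}$ is standard Gaussian and independent of $\chi,We_1,\dots,We_l$. Moreover

$$W^*e_{l+1}=\sum_{i\le l}\langle e_{l+1},We_i\rangle e_i=\sum_{i\le l}\langle e_{l+1},\mathsf Je_i\rangle e_i ,$$

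because $W^*e_i$ lies in the span of $e_1,\dots,e_{i-1}$. Hence $Ju_{l+1}\to\mathsf Je_{l+1}$, jointly with the earlier vectors, and the induction is complete. ∎
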